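# A rescaled relaxation method that solves complex regular generalized absolute value equations in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxed generalized Newton method for $Ax-B|x|=b$ replaces the generalized Jacobian by $A-\theta BD(x)$. We show that nonsingularity of such relaxed matrices is by itself enough for efficient solvability, provided that the parameter is allowed to be complex and componentwise. If $A,B,b$ are rational and $A-B\Theta$ is nonsingular for every complex diagonal $\Theta$ with entries in the closed unit disc, then the exact solution can be computed in polynomial time. No norm bound and no margin of nonsingularity are assumed. The method solves polynomially many rescaled equations, all with one real relaxation parameter that depends only on the dimension. If $A^{-1}B$ is irreducible, the open disc suffices, so the generalized Jacobians may be singular. Consequently, a linear complementarity problem is solvable in polynomial time if its matrix has the half-plane property and is either a P-matrix or irreducible. The polynomial has large degree, and we make no claim of practical efficiency.

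**Keywords:** generalized absolute value equations; relaxation; linear complementarity problem; structured singular value; polynomial time

**Mathematics Subject Classification:** 65H10, 90C33, 68Q25

## 1. Introduction

We study the generalized absolute value equation (GAVE)

$$Ax-B|x|=b,\tag{1.1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Absolute values and inequalities are understood entrywise. The substitution $w=|x|+x$, $z=|x|-x$ turns the linear complementarity problem (LCP)

$$z\ge0,\qquad w=Mz+q\ge0,\qquad z^Tw=0\tag{1.2}$$

into (1.1) with $A=M+I$, $B=M-I$ and $b=q$. See [2, 3] for background.

The GAVE is uniquely solvable for every $b$ exactly when $A-B\Theta$ is nonsingular for every *real* diagonal $\Theta$ with $|\Theta|\le I$ [4]. For the LCP, this says that $M$ is a P-matrix. Whether the solution can then be found in polynomial time is open [3, 7].

Polynomial algorithms are known under stronger conditions, such as $\|A^{-1}B\|_2<1$ or $\rho(|A^{-1}B|)<1$. More generally, Kojima, Megiddo, Noma and Yoshise [5] solve the LCP in time polynomial in the input length and the handicap of $M$. E.-Nagy and Végh [6] replace the handicap by its infimum over diagonal scalings, and Ma, Végh and Vladu [7] improve the dependence on it to a square root. Even the optimized handicap of a P-matrix can be exponential in the input length [6].

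On the iterative side, Mangasarian's generalized Newton (GN) method [8] solves $(A-BD(x^k))x^{k+1}=b$, where $D(x)=\operatorname{diag}(\operatorname{sign}x)$. It can cycle [9] or meet a singular matrix. Cao, Shi and Zhu [1] proposed the relaxed iteration

$$(A-\theta BD(x^k))x^{k+1}=b+(1-\theta)B|x^k|.\tag{1.3}$$

They proved that its matrices are nonsingular if $\theta\|A^{-1}\|_2\|B\|_2<1$, and that it converges if $(1+2\theta)\|A^{-1}\|_2\|B\|_2<1$. Their best experimental parameters were equal to 1 or slightly below it, and they left the choice of $\theta$ open.

The nonsingularity argument of [1] works equally well if each component has its own complex parameter. This suggests keeping its conclusion and discarding the norm bound. We call the real pair $(A,B)$ **complex regular** if

$$\det(A-B\Theta)\ne0\quad\text{for every complex diagonal }\Theta\text{ with }|\Theta|\le I.\tag{1.4}$$

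Equivalently, $A$ is nonsingular and the structured singular value [10], or sign-complex spectral radius [11], of $A^{-1}B$ is less than 1. Condition (1.4) holds whenever $A^{-1}B$ is a strict contraction in some absolute norm on $\mathbb C^n$. It can also hold when the Picard map is not a contraction in any norm (Section 4).

Our main result, Theorem 3.2, is that **a complex regular GAVE with rational data can be solved exactly in polynomial time**. The bound depends only on the input length, however close the pair is to violating (1.4). One real parameter $\theta=1-(2n)^{-c}$, with an absolute constant $c$, serves all instances, provided that the equation is rescaled as the computation proceeds. Theorem 3.3 allows singular generalized Jacobians when $A^{-1}B$ is irreducible. Our algorithm is not the iteration (1.3), and the problem for real $\Theta$ remains open.

We do not know whether (1.4) bounds the optimized handicap polynomially. We prove such a bound only for the relaxed equations, which can then be solved by [6]. The main work is to show that crude approximate solutions always agree in at least one component (Theorem 3.1).

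Two ideas come from earlier work. Lemma 3.1(b) is a two-matrix variant of Rump's cycle bound [12], which was brought into interior point analysis in [7]. Halving bounds on the variables and rescaling is familiar from Chubanov's method [13]. Here, however, the algorithm does not know which bound may safely be halved.

Section 2 describes the method and Section 3 analyzes it. Section 4 gives examples, and Section 5 concludes.

## 2. The rescaled relaxation method

For $v=(x,y)\in\mathbb R^n\times\mathbb R^n$, put $Q_i(v)=x_i^2-y_i^2$. We call an $n$-dimensional subspace $\mathcal L\subset\mathbb R^n\times\mathbb R^n$ *regular* if

$$v,v'\in\mathcal L,\quad Q_i(v)+Q_i(v')\ge0\ \text{ for all }i\quad\Longrightarrow\quad v=v'=0.\tag{2.1}$$

In the coordinates $p=(w,z)=(y+x,y-x)$ we have $Q_i=-w_iz_i$, and the equation $Ax-By=b$ defines the affine space

$$\mathcal P=\{(w,z):(A-B)w-(A+B)z=2b\}.$$

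Solving (1.1) means finding $p\in\mathcal P$ with $\min(w,z)=0$.

A *box* is a positive vector $U=(W,Z)\in\mathbb R^{2n}$. Given a box, set

$$\hat w_i=w_i/W_i,\quad \hat z_i=z_i/Z_i,\quad \hat x=(\hat w-\hat z)/2,\quad \hat y=(\hat w+\hat z)/2.$$

Then $\mathcal P$ is described by $A_U\hat x-B_U\hat y=b$, where

$$2A_U=(A+B)\operatorname{diag}Z+(A-B)\operatorname{diag}W,\qquad 2B_U=(A+B)\operatorname{diag}Z-(A-B)\operatorname{diag}W.$$

**Theorem 2.1.** *The pair $(A,B)$ is complex regular if and only if $\{(x,y):Ax=By\}$ is regular. In that case $(A_U,B_U)$ is complex regular for every box $U$, and*

$$A_U\hat x-\theta B_U|\hat x|=b'\tag{2.2}$$

*has a unique solution for all $\theta\in[0,1]$ and $b'\in\mathbb R^n$.*

*Proof.* Condition (1.4) fails exactly when there is a nonzero complex pair $(x,y)$ with $Ax=By$ and $|y|\le|x|$. Taking real and imaginary parts gives the first assertion. Rescaling multiplies each $Q_i$ by a positive number, so it preserves (2.1).

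Equation (2.2) is equivalent to an LCP with matrix $M=(A_U-\theta B_U)^{-1}(A_U+\theta B_U)$. Apply (2.1) with $v'=0$ to the complex regular pair $(A_U,\theta B_U)$. It shows that every $z\ne0$ has $z_i(Mz)_i>0$ for some $i$. Thus $M$ is a P-matrix, and the solution exists and is unique [2]. □

Let $\eta=(2n)^{-c}$, where $c$ is a sufficiently large absolute integer, and let $\theta=1-\eta$. Given a box $U$ and a point $p^0\in\mathcal P$, put $r=\hat y^0-\theta|\hat x^0|$. For $s\in[0,1]$, let $p(s)$ be the point of $\mathcal P$ satisfying

$$\hat y=\theta|\hat x|+sr.\tag{2.3}$$

It is obtained from (2.2) with $b'=b+sB_Ur$. The path $p(s)$ is continuous and piecewise linear, $p(1)=p^0$, and $p(0)$ does not depend on $p^0$.

**Algorithm 2.1.** *(The rescaled relaxation method)*

1. Set $p^0=(2(A-B)^{-1}b,\,0)$. Let every entry of $U$ be the least power of two that is at least $\max(1,\|p^0\|_\infty/\eta)$.
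2. Compute $p(0)$. If $|p(0)|\le U$, go to Step 4.
3. Find by bisection an $s$ with $1/2\le\max_j|p_j(s)|/U_j\le1$. Double $U_j$ for one maximizing $j$, and return to Step 2.
4. Write $p(0)=(w,z)$ and compute the GN step $x=(A-BD(w-z))^{-1}b$. If $x$ solves (1.1), stop.
5. Set $p^0=p(0)$. Replace each $U_j$ by the smallest of $U_j/2$, $U_j$, $2U_j$ that is at least $2|p^0_j|$. Return to Step 2.

**Remark 2.1.** We always have $|p^0|\le U/2$, so the value $s$ in Step 3 exists. The box need not contain the solution. Step 5 shrinks it tentatively, and Step 3 repairs it.

## 3. Convergence analysis

### 3.1. Gains along closed walks

Fix a regular subspace $\mathcal L$ and a number $T\ge2$. A *state* is a vector $t\in[-T,T]^n$. We write $X\lesssim Y$ if $X\le(nT)^{c'}Y$ for an absolute constant $c'$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. Put

$$C=2n,\qquad\gamma=\frac1{4n^2T}.$$

The *amplitude* $a$ and the *source* $f$ of $v=(x,y)$ in state $t$ are

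$$a_i=x_i\cosh t_i-y_i\sinh t_i,\qquad f_i=y_i\cosh t_i-x_i\sinh t_i.$$

Thus $Q_i(v)=a_i^2-f_i^2$. If $t_i$ increases by $s$, then $(a_i,f_i)$ becomes

$$(a_i\cosh s-f_i\sinh s,\ \ f_i\cosh s-a_i\sinh s).\tag{3.1}$$

By (2.1), a vector of $\mathcal L$ with zero source is zero. Hence each source belongs to exactly one $v\in\mathcal L$, and $a=K(t)f$ for a matrix $K(t)$. Define the *gain* from $i$ to $j$ by

$$g_t(i,j)=|K(t)_{ji}|\quad(i\ne j),\qquad g_t(i,i)=1.$$

A *step* is an ordered pair of indices together with a state. We say that $k$ *lies on* the step from $i$ to $j$ in state $t$ if

$$g_t(i,k)\,g_t(k,j)\ge\gamma\, g_t(i,j).$$

Both endpoints lie on the step.

**Lemma 3.1.**

*(a) We have $|K(t)_{kk}|<1$ and $\partial K/\partial t_k=Ke_ke_k^TK-e_ke_k^T$. In particular, if $k$ does not lie on a step, the logarithm of its gain has $t_k$-derivative less than $\gamma$ in modulus. If $k\notin\{i,j\}$, changing $t_k$ by $\pm1$ changes $K_{ji}$ by an amount whose modulus is between $\frac13|K_{jk}K_{ki}|$ and $4|K_{jk}K_{ki}|$.*

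*(b) Along a closed walk of $r$ steps that uses at most two states, the product of the gains is at most $C^r$.*

*Proof.* (a) If $|K_{kk}|\ge1$, the vector with source $e_k$ violates (2.1). The derivative follows from (3.1). So does the fact that increasing $t_k$ by $s$ adds $hK_{jk}K_{ki}/(1-hK_{kk})$ to $K_{ji}$, where $h=\tanh s$. This gives the stated bounds.

(b) It suffices to treat a simple cycle, with $2\le r\le n$. Suppose that its gains have geometric mean $\lambda>2n$. Choose weights $d_i>0$ on the cycle such that $g_t(i,j)d_i=\lambda d_j$ for each of its steps. Let the $f_i$ be independent and uniform on $[-d_i,d_i]$ on the cycle, and zero elsewhere.

For a step from $i$ to $j$ in state $t$, conditioning on all entries except $f_i$ gives

$$\Pr\big(|(K(t)f)_j|\le\sqrt2\,d_j\big)\le\sqrt2/\lambda<1/n.$$

Some $f$ therefore avoids all these events. The two vectors having source $f$ in the two states violate (2.1). □

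The next lemma shows that the subproblems of Algorithm 2.1 are tractable. The handicap $\hat\kappa(M)$ is the least $\kappa\ge0$ such that

$$\sum_i(z_i(Mz)_i)^-\le(1+4\kappa)\sum_i(z_i(Mz)_i)^+\quad\text{for all }z.$$

Let $\hat\kappa^*(M)$ be the infimum of $\hat\kappa(EM)$ over positive diagonal $E$. We use the following case of [6, Theorem 1.5]: *a rational P-matrix LCP can be solved exactly in time polynomial in its encoding length and $\hat\kappa^*(M)$.*

**Lemma 3.2.** *If $(A,B)$ is complex regular, $0<\theta<1$, and all data are rational, then $Ax-\theta B|x|=b$ can be solved in time polynomial in the encoding length and $1/(1-\theta)$.*

*Proof.* Take $\mathcal L=\{Ax=By\}$ and $T=\max(2,\operatorname{artanh}\theta)$. Put $G(i,j)=\max_tg_t(i,j)$. We first prove

$$G(i,j)G(j,k)\lesssim e^{2T}G(i,k).\tag{3.2}$$

By Lemma 3.1(b), we may assume that $i,j,k$ are distinct and that the left side is positive. Choose states $t,t'$ maximizing

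$$\log\big(g_{t'}(i,j)g_t(j,k)\big)-2n\gamma\|t-t'\|_1.$$

The penalty is at most 1. Every index in $J=\{j\}\cup\{l:t_l\ne t'_l\}$ lies on both steps, since otherwise moving one state towards the other would increase the objective. As $g_{t'}(l,j)g_t(j,l)\le C^2$, it follows that

$$g_{t'}(i,l)\,g_t(l,k)\gtrsim G(i,j)G(j,k)\qquad(l\in J).\tag{3.3}$$

This proves (3.2) if $i$ or $k$ is in $J$. Otherwise apply (3.1) to the vector with source $e_i$ in state $t$, to obtain

$$|K(t')_{Ji}|\le e^{2T}\big(I+|K(t')_{JJ}|\big)|K(t)_{Ji}|.$$

By Lemma 3.1(b), the spectral radius of $|K(t')_{JJ}|$ is at most $nC$. Multiplying by a left Perron vector, we find $l\in J$ with $g_{t'}(i,l)\lesssim e^{2T}g_t(i,l)$. Changing $t_l$ by 1 in an admissible direction shows that $g_t(i,l)g_t(l,k)\le6G(i,k)$. Together with (3.3), this proves (3.2).

With $d_j=\max_iG(i,j)$, we conclude that $|K(t)_{ij}|\lesssim e^{2T}d_i/d_j$ in every state.

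Now let $M=(A-\theta B)^{-1}(A+\theta B)$ and $w=Mz$. Put $x=(w-z)/2$ and $u=(w+z)/2$, so that $(x,\theta u)\in\mathcal L$. Choose $t_j$ to minimize $|\theta u_j-x_j\tanh t_j|$. Then

$$|f_j|\le e^T(|u_j|-|x_j|)^+\le e^T\sqrt{(w_jz_j)^+},\qquad -w_iz_i=x_i^2-u_i^2\le a_i^2.$$

Hence $\sum_i(w_iz_i)^-/d_i^2\lesssim e^{6T}\sum_j(w_jz_j)^+/d_j^2$. So $\hat\kappa^*(M)\lesssim e^{6T}$, which is polynomial in $n$ and $1/(1-\theta)$. □

Lemma 3.1(b) covers two states because a complex vector has two real parts. We also need a bound for three states. It is essential that the exponent below is less than 1.

**Lemma 3.3.** *If $t^0,t^1,t^2$ are states at pairwise $\ell_\infty$-distance at most $\mu$, then*

$$g_{t^0}(i_0,i_1)\,g_{t^1}(i_1,i_2)\,g_{t^2}(i_2,i_0)\lesssim e^{15\mu/16}.$$

*Proof.* Read $r$ modulo 3 and put $c_r=g_{t^r}(i_r,i_{r+1})$. Let $\mathcal B$ be the smallest product of intervals containing the three states. Choose the indices and the states in $\mathcal B$ anew, so as to maximize

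$$\log(c_0c_1c_2)-2n\gamma\sum_j\big(\max_rt^r_j-\min_rt^r_j\big).$$

This decreases $c_0c_1c_2$ by a factor of at most $e$. Put $\lambda=(c_0c_1c_2)^{1/3}$. It suffices to reach a contradiction when $\lambda$ exceeds a large fixed power of $nT$ and

$$e^\mu\le\lambda^{3.2}.\tag{3.4}$$

*Step 1: where the states differ.* Let $J_r$ consist of the indices that lie on both step $r-1$ and step $r$. Thus $i_r\in J_r$.

The three states agree outside $J_0\cup J_1\cup J_2$. Indeed, suppose that they differ at $j$. Lowering the largest values cannot improve the objective, so $j$ lies on a step whose state is largest at $j$. In the same way, it lies on a step whose state is smallest at $j$.

For $j\in J_r$, put $d=g_{t^r}(i_r,j)$ and $d'=g_{t^{r-1}}(j,i_r)$. Then $dd'\le C^2$, and

$$g_{t^r}(j,i_{r+1})\ge\gamma c_r/d,\qquad g_{t^{r-1}}(i_{r-1},j)\ge\gamma c_{r-1}/d'.$$

The product of these two gains is at most $c_{r-1}c_r$, because $j$ could replace $i_r$ in the maximization. So $dd'\approx1$, and both lower bounds hold with $\approx$. Applying Lemma 3.1(b) to two closed walks of length two gives

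$$g_{t^{r+1}}(i_{r+1},j)\,g_{t^{r+1}}(j,i_{r-1})\lesssim\frac1{c_{r-1}c_r}=\frac{c_{r+1}}{\lambda^3}.$$

Thus $j$ does not lie on the third step, and the sets $J_r$ are disjoint.

Multiplying the pairs $(x_j,y_j)$ by positive numbers preserves regularity and applies one diagonal similarity to all $K(t)$. Choose this scaling so that each $c_r$ equals $\lambda$ and each $d$ above equals 1. For $t=t^r$, $j\in J_r$ and $k\in J_{r+1}$, we then have

$$g_t(i_r,j)\approx1,\quad g_t(j,i_{r+1})\approx\lambda,\quad g_t(i_r,k)\approx\lambda,\quad g_t(k,i_{r+1})\approx1.\tag{3.5}$$

*Step 2: each step is insensitive to the opposite set.* Let $\mathcal F_r$ consist of the states in $\mathcal B$ that agree with $t^r$ outside $J_{r+2}$. Move along a segment from $t^r$ within $\mathcal F_r$. As long as the gains in (3.5) stay within a factor 2 of their initial values, every $l\in J_{r+2}$ satisfies

$$g_t(j,l),\ g_t(l,k)\lesssim\lambda^{-1},\qquad g_t(l,j),\ g_t(k,l)\lesssim\lambda^{-2}.\tag{3.6}$$

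To see this, apply Lemma 3.1(b) to the walks $i_r,j,l,i_r$ and $i_r,k,l,i_r$, with last step in state $t^{r+2}$. Then apply it to $l,j,i_{r+1},l$ and $l,k,i_{r+1},l$, with last step in state $t^{r+1}$.

Integrating the derivative in Lemma 3.1(a) now bounds the entries of $K(t)-K(t^r)$:

$$\lesssim\lambda^{-2}\ \text{ from }J_r\text{ to }J_{r+1},\qquad\lesssim\lambda^{-3}\ \text{ within }J_r\text{ or }J_{r+1},\qquad\lesssim\lambda^{-4}\ \text{ from }J_{r+1}\text{ to }J_r.\tag{3.7}$$

These changes are too small to alter a gain in (3.5) by a factor 2. By continuity, (3.5)–(3.7) hold throughout $\mathcal F_r$.

*Step 3: two vectors.* Write $[\alpha,\beta,\delta]$ for the state equal to $t^\alpha$ on $J_0$, to $t^\beta$ on $J_1$, to $t^\delta$ on $J_2$, and to the common value elsewhere. We also allow the label $*$, with $t^*=(t^0+t^1)/2$.

At a given index, let $\|v\|_\alpha$ denote $|a|+|f|$ in state $t^\alpha$. By (3.1) and (3.4), changing the label multiplies this quantity by at most $\lambda^{3.2}$. Changing it from 0 or 1 to $*$ multiplies it by at most $\lambda^{1.6}$.

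Define $u,v\in\mathcal L$ as follows:

- $u$ has source $\lambda^{-1}e_{i_0}$ in the state $[0,0,1]\in\mathcal F_0$;
- $v$ has source $\pm\lambda^{-1.8}e_{i_1}$ in the state $[0,1,1]\in\mathcal F_1$.

By (3.5) and (3.6),

$$\begin{aligned}&Q_j(u)\approx1,\quad\|u\|_0\lesssim1,\quad\|v\|_1\lesssim\lambda^{-1.8}&&\text{on }J_1,\\&\|u\|_0\lesssim\lambda^{-1},\quad\|v\|_0\lesssim\lambda^{-2.8}&&\text{on }J_0.\end{aligned}$$

Rotate this pair through a small angle by setting

$$\xi=u+v/\lambda,\qquad\zeta=v-u/\lambda.$$

In state $[0,0,1]$, the source of $\zeta$ is $-\lambda^{-2}$ at $i_0$, has modulus $\lesssim\lambda^{1.4}$ on $J_1$, and vanishes elsewhere. Let $\zeta'$ have this same source in the state $[0,0,2]\in\mathcal F_0$. By (3.7),

$$\|\zeta'-\zeta\|_0\lesssim\lambda^{-1.6}\ \text{ on }J_1,\qquad\|\zeta'\|_0\lesssim\lambda^{-2}\ \text{ on }J_0.$$

Finally, define $\chi$ by its source in the state $[2,*,2]\in\mathcal F_2$. On $J_0$, this source is the negative of the $t^2$-source of $\zeta'$, so its modulus is $\lesssim\lambda^{1.2}$. At $i_2$ it is $\pm\lambda^{-1.9}$, and elsewhere it is zero. By (3.6), $\|\chi\|_*\lesssim\lambda^{-0.8}$ on $J_1$. Put $\xi'=\zeta'+\chi$.

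*Step 4: the contradiction.* We check that $Q_j(\xi)+Q_j(\xi')\ge0$ for every $j$.

Outside $J_1\cup\{i_0,i_2\}$, the vector $\xi$ has zero source in state $[0,0,1]$, and $\xi'$ has zero source in state $[2,*,2]$. Both terms are therefore nonnegative there.

At $i_2$, the vector $\xi$ has zero source, and $v/\lambda$ has amplitude of modulus $\approx\lambda^{-1.8}$. Choose the sign of $v$ so that $u$ does not cancel it. Then $Q_{i_2}(\xi)\gtrsim\lambda^{-3.6}$, while $Q_{i_2}(\xi')\ge-\lambda^{-3.8}$.

At $i_0$, the vector $\xi'$ has zero source, and the source of $\chi$ at $i_2$ contributes amplitude of modulus $\approx\lambda^{-0.9}$. Choose its sign to avoid cancellation. Then $Q_{i_0}(\xi')\gtrsim\lambda^{-1.8}$, while $Q_{i_0}(\xi)\ge-\lambda^{-2}$.

For $j\in J_1$, the cross terms between $u$ and $v$ cancel:

$$Q_j(\xi)+Q_j(\zeta)=(1+\lambda^{-2})\big(Q_j(u)+Q_j(v)\big)\gtrsim1.$$

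Both $Q_j(\zeta'-\zeta)$ and $Q_j(\chi)$ are nonnegative, since each of these vectors has zero source at $j$ in some state. Also $\|\zeta\|_0\lesssim\lambda^{1.4}$ and $\|\zeta'\|_*\lesssim\lambda^{0.6}$. Hence

$$Q_j(\zeta)-Q_j(\xi')\le2\|\zeta\|_0\|\zeta'-\zeta\|_0+2\|\zeta'\|_*\|\chi\|_*\lesssim\lambda^{-0.2}.$$

So the required sum is positive on $J_1$. The pair $\xi,\xi'$ violates (2.1). □

### 3.2. Approximate solutions agree in some component

The difference of two approximate solutions lies in $\mathcal L$ and nearly satisfies $|y|\le|x|$. Its $Q_l$ is large when the two points have clearly opposite signs in component $l$. The following theorem gives a component in which this cannot happen, with a tolerance that does not depend on the data.

**Theorem 3.1.** *There is an absolute constant $c_1$ with the following property. For every regular subspace $\mathcal L$ there is an index $l$ such that $Q_l(v)<10^{-3}$ whenever $v=(x,y)\in\mathcal L$ satisfies*

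$$|x_j|\le1,\qquad|y_j|\le1,\qquad|y_j|\le|x_j|+(2n)^{-c_1}\qquad\text{for all }j.\tag{3.8}$$

*Proof.* Define $m=e^T=(2n)^{c_1/2}$ and $\Gamma=m^{0.99}$. By taking $c_1$ large, we can make $m$ exceed any prescribed fixed power of $nT$. Suppose that every index $l$ has a vector satisfying (3.8) with $Q_l\ge10^{-3}$.

*Step 1: an extremal walk.* Call a pair of states $(t^0,t^1)$ admissible if $\|t^0-t^1\|_\infty\le1.01T$. Consider walks $i_0,\dots,i_r$, with $r\ge0$, whose step $k$ goes from $i_k$ to $i_{k+1}$ in state $t^{k\bmod2}$. Write $g^k$ for the gain function in this state, and put $\beta_k=g^k(i_k,i_{k+1})$. The *value* of the walk is $\beta_0\cdots\beta_{r-1}/\Gamma^r$.

Since $\Gamma>C$, deleting a closed subwalk of even length increases any positive value. The maximum value $V\ge1$ over all walks and admissible pairs is therefore attained, with $r<2n$. Fix a maximizing walk and put $l=i_0$. Let $v=(x,y)$ be the vector assumed to exist for $l$.

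Let $\tau_j\in[-T,T]$ minimize $|y_j-x_j\tanh\tau_j|$, with $\tau_j=0$ if $x_j=0$. Suppose that $t_j$ is the projection of $\tau_j$ onto a closed subinterval of $[-T,T]$ containing $[-T',T']$. Then (3.8) and $1-\tanh s\le2e^{-2s}$ show that the source of $v$ satisfies

$$|f_j|\le3e^{-T'}.\tag{3.9}$$

In an arbitrary state, $|f_j|\le m$.

Keep the walk, but choose the admissible pair anew to maximize

$$\log(\beta_0\cdots\beta_{r-1})-2n\gamma\big(\|t^0-\tau\|_1+\|t^1-\tau\|_1\big).$$

The value remains at least $V/e^2$. Let $f$ be the source of $v$ in state $t^1$. There are at most $n$ steps of each parity, so Lemma 3.1(a) and (3.9) give two facts:

- If $j$ lies on no step, then $t^0_j=t^1_j=\tau_j$, and $|f_j|\le3/m$.
- If $j$ lies on no odd step, then $t^1_j$ is the admissible value closest to $\tau_j$. The admissible interval contains $[-0.01T,0.01T]$, so $|f_j|\le3m^{-0.01}$.

Compare our walk with $j,i_0,\dots,i_r$ and with $j,i_{k+1},\dots,i_r$, interchanging the two states when necessary. Both have value at most $V$. Hence, for every $j$ and every $k<r$,

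$$g^1(j,l)\lesssim\Gamma,\qquad g^k(j,i_{k+1})\lesssim\beta_0\cdots\beta_k/\Gamma^k.\tag{3.10}$$

Put $F_k(j)=\beta_0\cdots\beta_{k-1}\,g^k(i_k,j)$. The second inequality implies

$$F_k(j)\gtrsim\Gamma^k\quad\text{if }j\text{ lies on step }k.\tag{3.11}$$

*Step 2: a partition.* Let $J$ consist of the indices that lie on step 1 and on no later odd step. Let $N$ consist of those that lie on step 0 only, and let $R$ contain the rest. We have $l\notin J$, by (3.11) and $F_1(l)\le C^2$. We claim that, for $j\in R$ and $h\in J$,

$$g^1(j,l)|f_j|\lesssim m^{-0.01},\qquad g^1(j,h)|f_j|\lesssim m^{-1.97}F_1(h).\tag{3.12}$$

An index $j\in R$ lies either on no step or on a step $k\ge2$.

In the first case $|f_j|\le3/m$, so the first bound follows from (3.10). For the second bound we show that

$$g^1(j,h)\,g^1(h,i_2)\lesssim\beta_0\beta_1/\Gamma.\tag{3.13}$$

If $h=i_2$, this is (3.10). Otherwise change $t^1_h$ by 1 in a direction that keeps the pair admissible. As $h$ lies on no later odd step, the product of the later gains is multiplied by at least $(1-4\gamma)^n\ge1/2$. By maximality of $V$, the bound $g^1(j,i_2)\lesssim\beta_0\beta_1/\Gamma$, with the original $\beta_0,\beta_1$, therefore holds both before and after the change. Lemma 3.1(a) gives (3.13). Since $h$ lies on step 1, we obtain $g^1(j,h)\lesssim F_1(h)/\Gamma$, which suffices.

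In the second case, apply Lemma 3.1(b) to the closed walks $i_0,\dots,i_k,j,i_0$ and $h,i_2,\dots,i_k,j,h$. This gives

$$g^1(j,l)\le\frac{C^{k+2}}{F_k(j)},\qquad g^1(j,h)\le\frac{C^{k+1}F_1(h)}{\gamma F_k(j)}.$$

Either we can take $k\ge3$ and use $|f_j|\le m$, or $j$ lies on no odd step and $|f_j|\le3$. In both situations, (3.11) yields $C^k|f_j|/F_k(j)\lesssim m/\Gamma^3=m^{-1.97}$. This proves (3.12).

*Step 3: a third state.* Let $t^*$ be zero on $J$ and equal to $t^1$ elsewhere. The states $t^0,t^1,t^*$ are at pairwise distance at most $1.01T$. Apply Lemma 3.3 to the walk $l,i_1,h,l$. For $j\in N$, apply Lemma 3.1(b) to $l,j,l$ and use (3.11). We get

$$g_{t^*}(h,l)F_1(h)\lesssim m^{0.95}\quad(h\in J),\qquad g_{t^*}(j,l)\lesssim1\quad(j\in N).\tag{3.14}$$

Let $v^\circ\in\mathcal L$ have $t^1$-source equal to $f$ on $R$ and zero elsewhere. By (3.12), its amplitude has modulus $\lesssim m^{-0.01}$ at $l$ and $\lesssim m^{-1.97}F_1(h)$ at $h\in J$.

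In state $t^*$, the source of $v-v^\circ$ vanishes on $R$ and has modulus at most $3m^{-0.01}$ on $N$. At $h\in J$, by (3.1), (3.8) and (3.11), its modulus is

$$\lesssim1+m\cdot m^{-1.97}F_1(h)\lesssim m^{-0.97}F_1(h).$$

By (3.14), the amplitude of $v-v^\circ$ at $l$ has modulus $\lesssim m^{-0.01}+m^{-0.02}$. Since $t^*_l=t^1_l$, we conclude that $Q_l(v)\le a_l^2\lesssim m^{-0.02}$. For large $c_1$, this contradicts $Q_l(v)\ge10^{-3}$. □

### 3.3. Termination in polynomial time

Let $(A,B)$ be complex regular, and let the rational data have encoding length $L$. Choose $c$ so that $4\eta\le(2n)^{-c_1}$ and $\eta\le1/200$.

Call $p\in\mathcal P$ *$U$-accurate* if $|p|\le U$ and $|\min(\hat w_i,\hat z_i)|\le4\eta$ for all $i$. This property persists when $U$ is enlarged. If such points exist, let $\Phi_j(U)$ be the largest $|p_j|$ among them. The map $\Phi$ is monotone.

Note that $\min(\hat w,\hat z)=\hat y-|\hat x|$. The point $p(0)$ in Step 4 has $\big|\hat y_i-|\hat x_i|\big|\le\eta$, and Step 5 at most halves the box. Therefore $\|r\|_\infty\le3\eta$ throughout the algorithm, and every $p(s)$ with $|p(s)|\le U$ is $U$-accurate. Writing $U^+$ for the updated box, we obtain

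$$U^+\le\max(U,4\Phi(U))\ \text{ in Step 3},\qquad U^+\le\max(U/2,4\Phi(U))\ \text{ in Step 5}.\tag{3.15}$$

A set $\mathcal C\subset\{1,\dots,2n\}$ is *complementary* if it selects one member of each pair $(w_i,z_i)$. By (2.1), the entries $p_{\mathcal C}$ are free coordinates on $\mathcal P$. Let $p^{\mathcal C}$ be the point at which they vanish. Cramer's rule gives a number $\Lambda_0=2^{\operatorname{poly}(L)}$ such that

$$\|p-p'\|_\infty\le\Lambda_0\|(p-p')_{\mathcal C}\|_\infty\qquad(p,p'\in\mathcal P),\tag{3.16}$$

and such that all nonzero entries of all $p^{\mathcal C}$ have modulus in $[1/\Lambda_0,\Lambda_0]$. Fix $\Lambda=2^{\operatorname{poly}(L)}$ exceeding $100\Lambda_0^2/\eta$ and the entries of the initial box.

**Lemma 3.4.** *Suppose that $U$-accurate points exist and that no entry of $U$ lies in $(\omega,\Lambda\omega)$. Call $j$ small if $U_j\le\omega$, and large otherwise. If $\Phi_j(U)\ge U_j/8$ for every large $j$, then some complementary set consists of small indices.*

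*Proof.* Let $N$ be the set of pairs whose members are both large, and suppose that $N\ne\emptyset$. Select a small member of every other pair, forming a set $\mathcal C_0$.

Take the direction vectors of $\mathcal P$ that vanish on $\mathcal C_0$, restrict them to $N$, and express them in the coordinates $(\hat x,\hat y)$. Such vectors have $Q_i=0$ outside $N$. By (2.1), the restriction is injective, and its image $\mathcal L'$ is a regular subspace of dimension $|N|$.

For $l\in N$, there are $U$-accurate points $p,p'$ with $\hat w_l\ge1/8$ and $\hat z'_l\ge1/8$. They satisfy $|\hat z_l|,|\hat w'_l|\le4\eta$. By (3.16), a correction of norm at most $2\Lambda_0\omega$ turns $p-p'$ into a direction vector that vanishes on $\mathcal C_0$. On $N$, it changes each scaled coordinate by at most $\eta$.

After division by 3, we obtain a vector of $\mathcal L'$ satisfying (3.8), with

$$Q_l\ge(1/8-5\eta)^2/9>10^{-3}.$$

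As $l\in N$ was arbitrary, this contradicts Theorem 3.1. □

**Theorem 3.2.** *If $A,B,b$ are rational and $(A,B)$ is complex regular, then Algorithm 2.1 finds the unique solution of (1.1) in a number of bit operations polynomial in $L$.*

*Proof.* *The boxes stay bounded.* Let $\bar U$ be the entrywise maximum of the boxes in any finite initial part of the run. By (3.15), each entry larger than its initial value satisfies $\bar U_j\le4\Phi_j(\bar U)$. Some $\omega\in\{\Lambda,\dots,\Lambda^{2n+1}\}$ leaves $(\omega,\Lambda\omega)$ free of entries of $\bar U$. Lemma 3.4 and (3.16) then give

$$\Phi_j(\bar U)\le\Lambda_0(1+\omega)<\Lambda\omega/4\quad\text{for all }j.$$

So no entry is large, and every box has entries at most $\Lambda^{2n+1}$.

*There are few phases.* A phase ends at each execution of Step 4. Every phase is finite, by the bound just proved. Let $\bar U^k$ be the entrywise supremum of the boxes used in phase $k$ and all later phases. This sequence is nonincreasing. If phase $k+1$ occurs, induction over the updates, using (3.15), gives

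$$\bar U^{k+1}\le\max\big(\bar U^k/2,\ 4\Phi(\bar U^k)\big).\tag{3.17}$$

Choose $\omega\in\{\Lambda^{-1},\dots,\Lambda^{-2n-1}\}$ such that $(\omega,\Lambda\omega)$ contains no entry of $\bar U^k$. If some large $j$ has $\Phi_j(\bar U^k)<\bar U^k_j/8$, then (3.17) at least halves that entry. Large entries lie between $\Lambda^{-2n}$ and $\Lambda^{2n+1}$, so this case occurs $O(n^2\log\Lambda)$ times.

Otherwise Lemma 3.4 gives a complementary set $\mathcal C$ of small indices. All $\bar U^k$-accurate points are then within $\Lambda_0\omega\le1/(100\Lambda_0)$ of $p^{\mathcal C}$. For small $j$, this gives $|p^{\mathcal C}_j|<1/\Lambda_0$, so $p^{\mathcal C}_j=0$. For large $j$, some accurate point has $p_j\ge\bar U^k_j/8>0$, so $p^{\mathcal C}_j>-1/\Lambda_0$ and hence $p^{\mathcal C}_j\ge0$.

Thus $p^{\mathcal C}$ represents the solution $x^*$. The point $p(0)$ that ends phase $k$ is $\bar U^k$-accurate, so $w_i-z_i$ has the sign of $x_i^*$ whenever $x_i^*\ne0$. Therefore $D(w-z)x^*=|x^*|$, and Step 4 returns $x^*$.

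*Each phase is polynomial.* With polynomially many phases, all box entries are powers of two with polynomially bounded exponents. Consequently Step 3 is executed polynomially often. After the first phase, $p^0$ is determined by one earlier box and the input, so its encoding length stays polynomial.

The derivatives of $\hat x(s)$ have the form $(A_U-\theta B_UD)^{-1}B_Ur$, with $D$ a sign matrix. Hence $\max_j|p_j(s)|/U_j$ has Lipschitz constant $2^{\operatorname{poly}(L)}$, and each bisection needs polynomially many evaluations. By Theorem 2.1 and Lemma 3.2, each evaluation takes polynomial time, because $1/(1-\theta)=(2n)^c$. □

### 3.4. The case of singular generalized Jacobians

We now require nonsingularity only for strict relaxations:

$$\det(A-B\Theta)\ne0\quad\text{for every complex diagonal }\Theta\text{ with all }|\Theta_{ii}|<1.\tag{3.18}$$

The GAVE may then have no solution or infinitely many.

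**Theorem 3.3.** *Let $A,B,b$ be rational and let (3.18) hold. Assume either that $A-B\Theta$ is nonsingular for all real diagonal $|\Theta|\le I$, or that $S=A^{-1}B$ is irreducible. Then one can find a solution of (1.1), or decide that none exists, in polynomial time.*

*Proof.* For rational $0<\vartheta<1$, the pair $(A,\vartheta B)$ is complex regular. Theorem 3.2 computes the solution $x^\vartheta$ of $Ax-\vartheta B|x|=b$ in time polynomial in $L$ and the encoding length of $\vartheta$. We claim that, if (1.1) is solvable, then $\|x^\vartheta\|_\infty\le2^{\operatorname{poly}(L)}$ uniformly in $\vartheta$.

Under the first assumption, this follows from Cramer's rule. The multi-affine function $\det(A-B\Theta)$ has constant sign on the real cube, so its modulus is least at a vertex.

Suppose instead that $S$ is irreducible. By (3.18), $K(t)$ is defined for every $t\in\mathbb R^n$. Letting $\vartheta\to1$ in Lemma 3.1 gives $|K(t)_{ii}|\le1$ and $|K(t)_{ij}K(t')_{ji}|\le C^2$. For $i\ne j$ and $H=\operatorname{diag}(\tanh t')$,

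$$K(t')_{ji}=\frac{((I-SH)^{-1}S)_{ji}}{\cosh t'_i\cosh t'_j}.$$

This function is not identically zero, since a shortest path from $i$ to $j$ contributes a monomial to the Neumann series that no other walk contributes. The polynomial $\det(I-SH)\,((I-SH)^{-1}S)_{ji}$ is multi-affine, so it is nonzero at some $H$ with entries in $\{0,1/2\}$. There $|K(t')_{ji}|\ge2^{-\operatorname{poly}(L)}$. Hence all entries of all $K(t)$ are bounded by some $\Gamma=2^{\operatorname{poly}(L)}$.

For $v\in\mathcal L$, the infimum of $f_j^2$ over $t_j$ is $Q_j(v)^-$. Therefore

$$Q_i(v)\le n\Gamma^2\sum_jQ_j(v)^-.$$

A solvable GAVE has a solution $x^*$ of polynomial encoding length, because its solutions in each orthant form a polyhedron. For $v=(x^\vartheta-x^*,\ \vartheta|x^\vartheta|-|x^*|)$, expansion gives

$$Q_i(v)\ge(1-\vartheta)\big(|x_i^\vartheta|^2-2|x_i^\vartheta||x_i^*|\big)\ge-(1-\vartheta)|x_i^*|^2.$$

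It follows that $|x_i^\vartheta|^2-2|x_i^\vartheta||x_i^*|\le n\Gamma^2\|x^*\|_2^2$, which proves the claim.

Now take $1-\vartheta=2^{-\operatorname{poly}(L)}$ sufficiently small, and choose a diagonal $D$ with entries $\pm1$ and $Dx^\vartheta\ge0$. Solve the linear program

$$\min\{\|(A-BD)x-b\|_\infty:\ Dx\ge0\}.$$

Its value is either zero or at least $2^{-\operatorname{poly}(L)}$, with a polynomial independent of $\vartheta$. If (1.1) is solvable, the claim and the feasible point $x^\vartheta$ force the value to be zero. Conversely, a feasible point of value zero solves (1.1). □

Following the terminology for polynomials in [14], we say that $M$ has the *half-plane property* if $\det(M+\Delta)\ne0$ for every complex diagonal $\Delta$ whose diagonal entries have positive real parts.

**Corollary 3.1.** *If a rational matrix $M$ has the half-plane property and is a P-matrix or irreducible, then for every rational $q$ the LCP (1.2) can be solved, or shown unsolvable, in polynomial time.*

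*Proof.* Take $A=M+I$ and $B=M-I$. Then $A-B\Theta=(M+\Delta)(I-\Theta)$ with $\Delta=(I+\Theta)(I-\Theta)^{-1}$, so (3.18) holds. If $M$ is a P-matrix, the first assumption of Theorem 3.3 holds. If $M$ is irreducible, so is $S=I-2(M+I)^{-1}$. □

## 4. Examples

We report no numerical experiments. The following exact examples describe the scope of the hypotheses.

**Example 4.1.** Suppose that $\|A^{-1}B\|<1$ in the operator norm induced by an absolute norm on $\mathbb C^n$. Absolute norms are monotone, so $\|A^{-1}B\Theta\|<1$ for $|\Theta|\le I$, and (1.4) holds. This includes the conditions $\sigma_{\max}(B)<\sigma_{\min}(A)$ and $\rho(|A^{-1}B|)<1$, as well as contractions in complex weighted or mixed $\ell_p$ norms. Algorithm 2.1 does not need to know the norm.

**Example 4.2.** Condition (1.4) does not imply any norm condition. Let $n=12$. Index the rows of $E,F\in\mathbb R^{12\times3}$ by $k\in\mathbb Z_3$ and $\sigma,\sigma'\in\{\pm1\}$, and let these rows be

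$$(e_k+\sigma e_{k+1})^T\ \text{ for }E,\qquad(e_{k+1}+\sigma'e_{k+2})^T\ \text{ for }F.$$

Then $E^TE=F^TF=8I$, so $S=EF^T/8$ is a partial isometry.

If a complex vector $y$ satisfies $|y|\le|Sy|$, then $y=F\xi$ for some $\xi\in\mathbb C^3$ with $|E\xi|=|F\xi|$. Varying $\sigma$ shows that the three entries of $\xi$ are pairwise orthogonal in the plane. Varying $k$ shows that they have equal modulus. Hence $\xi=0$, and $(I,S)$ is complex regular. By compactness, so is $(I,\lambda S)$ for some rational $\lambda>1$.

However, $|SFe_k|=|Fe_{k+1}|$. There are therefore sign matrices $D_k$ for which the product of the three matrices $\lambda SD_k$ has eigenvalue $\lambda^3>1$. These matrices are Jacobians of the Picard map $x\mapsto\lambda S|x|+b$, so this map is not nonexpansive in any norm. Gaps between the structured singular value and scaled norms are well known; see [15] for real matrices.

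**Example 4.3.** Condition (3.18) alone does not give a polynomial algorithm unless P = NP. Given integers $a_i$, take the equations $u_i=|u_i|$ and $x_i=|u_i|-1$. For each of the expressions

$$\varphi=\pm(|x_i|-1),\qquad\varphi=\pm\sum_ia_i(|u_i|-1),$$

add a variable $s$ and the equation $s=|s|+\varphi$, which is solvable exactly when $\varphi\le0$. The resulting GAVE has $A=I$ and a triangular $B$ with diagonal entries in $\{0,1\}$, so (3.18) holds. It is solvable exactly when $\sum_ia_ix_i=0$ for some signs $x_i$. This is a variant of the standard reduction from the partition problem [3].

## 5. Conclusion

A rational GAVE whose relaxed Jacobians are nonsingular for all complex componentwise parameters in the closed unit disc can be solved exactly in polynomial time. With diagonal rescaling, one real relaxation parameter depending only on $n$ suffices for this purpose. For irreducible $A^{-1}B$, nonsingularity in the open disc is enough for a polynomial algorithm.

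Three questions remain. The exponents obtained here are very large, and it would be useful to reduce them. We do not know whether complex regularity implies a polynomial bound on the optimized handicap of the unrelaxed problem. Finally, Lemmas 3.1(b) and 3.3 use both real parts of a complex vector, so the argument does not reach general P-matrices.
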